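# A Short Proof of the Limit Control Principle for Perturbed Markov Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a Markov decision process with finitely many states and actions whose transition probabilities are affine, or more generally rational, in a parameter $\epsilon$. Abbad and Filar showed that one deterministic strategy maximizes the limiting average reward for all small $\epsilon>0$, and deduced the limit control principle. This note proves both results from Cramer's rule, a change of one action, and a telescoping sum. The proof uses no existence theorem for optimal strategies, no ergodic theory of Markov chains, and no Abelian or Tauberian theorem.**

## I. Introduction

The limiting average reward of a finite Markov decision process (MDP) can jump under an arbitrarily small change of the transition probabilities. For Markov chains this phenomenon was studied by Schweitzer [14] and Delebecque [7]. Two states suffice to see its effect on control. Let state 2 be absorbing with reward 0. In state 1, one action earns 1 and leads to state 2 with probability $\epsilon$, while the other earns $1/2$ and never leaves. Always using the first action is optimal at $\epsilon=0$, but has average reward 0 for every $\epsilon>0$.

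The *limit control principle* says that one should let $\epsilon\downarrow0$ in the reward of each strategy and optimize afterwards: the resulting strategies are nearly optimal for all small $\epsilon>0$. Bielecki and Filar [4] proved this for perturbations that join several irreducible processes into one. Abbad and Filar [1, Theorem 3.2 and Corollary 3.1] removed all assumptions on the ergodic structure, and showed that a single deterministic strategy is exactly optimal for all small $\epsilon>0$. Altman, Avrachenkov, and Filar [2] compute such a strategy by asymptotic linear programming. For a survey see [3].

The proof in [1] rests on four facts:

1. Every finite MDP has a deterministic average optimal strategy [5], [8].
2. The powers of a stochastic matrix have a Cesàro limit.
3. The ergodic classes of a perturbed chain are the same for all small $\epsilon>0$.
4. The Cesàro limit is given by the invariant distributions and absorption probabilities of those classes.

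The proof below uses none of them. We select a strategy by comparing one rational function of two variables, the perturbation $\epsilon$ and a horizon $T$. This strategy satisfies a one-step inequality, and summing the inequality over exactly $T$ steps proves optimality. The classical fact 1 comes out as the case of zero perturbation.

The ingredients have known sources. Comparing discounted rewards as rational functions is Blackwell's idea [5]. The associated ordering was used by Jeroslow [11], for the discount factor in [9], and for the perturbation in [2]. Solan [15] exploits rational dependence on the transition probabilities. Lemma 3.2 is Howard's improvement step [10]. Matching horizon $T$ with discount rate $1/T$ appears in [13, Corollary 1.6], in a bounded variation argument attributed there to Neyman. Monotonicity of the limit value along plays is used by Lehrer and Sorin [12]. What this note contributes is their combination: the simultaneous choice in $(\epsilon,T)$, followed by the direct verification (3.3).

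Section II fixes notation, and Section III contains the entire proof. Sections IV and V show that the same inequality gives the companion results of [1] on discounting, general disturbances, and approximating models.

## II. Definitions and Preliminaries

An MDP $\Gamma$ consists of states $S=\{1,\dots,N\}$, finite nonempty action sets $A(s)$, rewards $r(s,a)$, and transition probabilities $p(s'|s,a)$. Put $M:=\max|r(s,a)|$, and let $\|\cdot\|$ be the maximum norm. We write $C$ for the set of all strategies, which may be randomized and history dependent, $C(S)$ for the stationary ones, and $C(D)$ for the finite set of deterministic stationary ones.

For $\epsilon\in(0,\epsilon_0]$, the process $\Gamma_\epsilon$ has transition probabilities $p_\epsilon(s'|s,a)$ in place of $p(s'|s,a)$. We assume that these are rational functions of $\epsilon$ without poles in $(0,\epsilon_0]$. This includes the additive perturbation $p_\epsilon=p+\epsilon d$ of [1]. A stationary strategy $\pi$ has transition matrix $P_\epsilon(\pi)$ and reward vector $r(\pi)$.

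Let $X_t$, $A_t$, and $R_t=r(X_t,A_t)$ be the state, action, and reward at time $t$. Let $E$ denote expectation in $\Gamma_\epsilon$ for initial state $s$ and strategy $\pi$. Define

$$J_\epsilon(s,\pi):=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}ER_t,\qquad J_\epsilon(s):=\sup_{\pi\in C}J_\epsilon(s,\pi).$$

A strategy is *optimal* in $\Gamma_\epsilon$ if it attains this supremum for every $s$. The *limit Markov control problem* $(L)$ is to maximize, over $\pi\in C$ and for every $s$,

$$J^0(s,\pi):=\liminf_{\epsilon\downarrow0}J_\epsilon(s,\pi).$$

For $v\in\mathbb R^N$ put $(Gv)(s,a):=\sum_{s'}p_\epsilon(s'|s,a)v(s')-v(s)$. Under every strategy,

$$E\,(Gv)(X_t,A_t)=Ev(X_{t+1})-Ev(X_t).\tag{2.1}$$

## III. Uniform Optimality and the Limit Control Principle

For $f\in C(D)$ and $T>0$, put $\alpha:=T/(1+T)$ and

$$W_f:=\big[I+T(I-P_\epsilon(f))\big]^{-1}=(1-\alpha)\sum_{t\ge0}\alpha^tP_\epsilon(f)^t,$$

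$$v_f:=W_f\,r(f),\qquad \sigma_f:=\sum_{s\in S}v_f(s).$$

The matrix $W_f$ is stochastic, so $\|v_f\|\le M$. By Cramer's rule, $v_f(s)$ and $\sigma_f$ are rational functions of $(\epsilon,T)$ whose denominators do not vanish on $(0,\epsilon_0]\times(0,\infty)$.

Say that a statement holds *eventually* if there is $\delta>0$ such that, for each $\epsilon\in(0,\delta)$, it holds for all sufficiently large $T$. The threshold for $T$ may depend on $\epsilon$. If finitely many statements hold eventually, so does their conjunction.

*Lemma 3.1:* Let $\varphi$ be a bounded rational function on $(0,\epsilon_0]\times(0,\infty)$ with nonvanishing denominator. Then $\varphi\ge0$ eventually or $\varphi\le0$ eventually. Moreover, on some interval $(0,\delta)$, the limit $\lim_{T\to\infty}\varphi(\epsilon,T)$ exists and is a rational function of $\epsilon$.

*Proof:* We may assume $\varphi\not\equiv0$. Let $b(\epsilon)T^j$ and $c(\epsilon)T^k$ be the leading terms in $T$ of its numerator and denominator. Choose $\delta\le\epsilon_0$ so that the polynomial $bc$ has no zero in $(0,\delta)$. On this interval $b/c$ has constant sign, and $\varphi\sim(b/c)T^{j-k}$ as $T\to\infty$. Boundedness forces $j\le k$. The limit is $b/c$ if $j=k$, and $0$ if $j<k$. □

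*Lemma 3.2:* Fix $\epsilon$ and $T$. If $f$ maximizes $\sigma_f$ over $C(D)$, then $v=v_f$ satisfies

$$r(s,a)+T\,(Gv)(s,a)\le v(s),\qquad s\in S,\ a\in A(s),\tag{3.1}$$

with equality for $a=f(s)$.

*Proof:* The equality is the definition of $v_f$. Given $(s,a)$, let $\Delta$ be the left side of (3.1) minus the right side. Let $f'$ use $a$ at $s$ and agree with $f$ elsewhere. Then $r(f')-W_{f'}^{-1}v=\Delta e_s$, where $e_s$ is the $s$th unit vector, so

$$v_{f'}-v=\Delta\,W_{f'}e_s.$$

The vector $W_{f'}e_s$ is nonnegative and nonzero. Hence $\Delta>0$ would give $\sigma_{f'}>\sigma_f$. □

*Theorem 3.1:* There are $f^0\in C(D)$ and $\delta>0$ such that $f^0$ is optimal in $\Gamma_\epsilon$ for every $\epsilon\in(0,\delta)$. This strategy also solves $(L)$, and $J_\epsilon(s)\to J^0(s,f^0)$ as $\epsilon\downarrow0$, for every $s$.

*Proof:* The relation "$\sigma_f\ge\sigma_{f'}$ eventually" is transitive, and by Lemma 3.1 any two elements of $C(D)$ are comparable. Let $f^0$ be a greatest element of this finite set, and write $v=v_{f^0}$. By the two lemmas there is $\delta>0$ such that, for each $\epsilon\in(0,\delta)$:

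- (3.1) holds for all large $T$, with equality for $a=f^0(s)$;
- as $T\to\infty$, $v$ tends to a vector $g=g_\epsilon$ whose entries are rational in $\epsilon$.

Fix such an $\epsilon$. Dividing (3.1) by $T$ and letting $T\to\infty$ gives

$$(Gg)(s,a)\le0,\quad\text{with equality for }a=f^0(s).\tag{3.2}$$

Take any initial state $s$ and any $\pi\in C$. By (2.1) and (3.2), the bounded sequence $Eg(X_t)$ is nonincreasing, so it has a limit $u$.

For a large integer $T$, evaluate (3.1) at $(X_t,A_t)$, take expectations, and average over $t=0,\dots,T-1$. The factor $T$ cancels, and (2.1) telescopes:

$$\frac1T\sum_{t=0}^{T-1}ER_t\ \le\ v(s)+\frac1T\sum_{t=0}^{T-1}Ev(X_t)-Ev(X_T),\tag{3.3}$$

with equality if $\pi=f^0$. Replacing $v$ by $g$ changes the right side by at most $3\|v-g\|$, which tends to 0. The right side therefore tends to $g(s)+u-u=g(s)$. Thus

$$J_\epsilon(s,\pi)\le g_\epsilon(s)=J_\epsilon(s,f^0),$$

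and $f^0$ is optimal in $\Gamma_\epsilon$.

Taking lower limits as $\epsilon\downarrow0$ shows that $f^0$ solves $(L)$. Finally, $J_\epsilon(s)=g_\epsilon(s)$ is a bounded rational function on $(0,\delta)$, so it converges as $\epsilon\downarrow0$, necessarily to $J^0(s,f^0)$. □

*Corollary 3.1 (Limit Control Principle):* If $\pi^0\in C$ solves $(L)$, then $J_\epsilon(s)-J_\epsilon(s,\pi^0)\to0$ as $\epsilon\downarrow0$, for every $s\in S$.

*Proof:* The difference is nonnegative. By Theorem 3.1 its upper limit is $J^0(s,f^0)-J^0(s,\pi^0)=0$. □

The next statement is Theorem 3.1 of [1]. There it is a step toward the main theorem, whereas here it is a consequence.

*Corollary 3.2:* For $\pi\in C(S)$, the matrix $P_\epsilon^*(\pi):=\lim_{T\to\infty}\frac1T\sum_{t<T}P_\epsilon(\pi)^t$ exists for all small $\epsilon>0$ and converges as $\epsilon\downarrow0$.

*Proof:* Consider the process with one action per state, transition matrix $P_\epsilon(\pi)$, and reward vector $e_{s'}$. For this process (3.3) is an equality. So the $(s,s')$ entry of the average converges to $J_\epsilon(s)$, which has a limit as $\epsilon\downarrow0$ by Theorem 3.1. □

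*Remark 3.1:* By (3.3), $f^0$ remains optimal if the average reward is defined with an upper limit in $T$. Note also that Corollary 3.1 does not require $\pi^0$ to be deterministic or stationary.

*Remark 3.2:* The proof also applies when $p_\epsilon$ is real analytic in a neighborhood of $0$. After shrinking $\epsilon_0$, the numerators and denominators are polynomials in $T$ with analytic coefficients. We used only two properties of the coefficients: a nonzero one has no zeros in some interval $(0,\delta)$, and a bounded quotient of two converges as $\epsilon\downarrow0$. Both hold for functions analytic at $0$.

## IV. Discounted Case

Fix $\alpha\in(0,1)$ and let $V_\epsilon(s,\pi):=\sum_{t\ge0}\alpha^tER_t$. The following is [1, Theorem 4.1].

*Theorem 4.1:* Suppose the rational functions $p_\epsilon(s'|s,a)$ have no poles in $[0,\epsilon_0]$. Then there are $f^0\in C(D)$ and $\delta>0$ such that $f^0$ maximizes $V_\epsilon(s,\cdot)$ over $C$ for all $s\in S$ and $\epsilon\in[0,\delta)$.

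*Proof:* Fix $T=\alpha/(1-\alpha)$. The finitely many functions $\sigma_f$ are rational in $\epsilon$. Hence one of them, say $\sigma_{f^0}$, is largest on some interval $(0,\delta)$, and by continuity also at $0$. With $v=v_{f^0}$, Lemma 3.2 and (2.1) give

$$ER_t\le(1+T)\big[Ev(X_t)-\alpha Ev(X_{t+1})\big].$$

Multiplying by $\alpha^t$ and summing yields $V_\epsilon(s,\pi)\le(1+T)v(s)$, with equality for $\pi=f^0$. □

*Remark 4.1:* Applied to a single transition law, this argument shows that the optimal discounted reward is $\max_{f\in C(D)}[(I-\alpha P(f))^{-1}r(f)]_s$. This is continuous in the transition law, and so is the reward of each stationary strategy. Hence the loss of a stationary discount optimal strategy of $\Gamma$ tends to 0 with the size of the disturbance, whatever its form. This gives Corollary 4.1 and Theorem 5.3 of [1].

## V. General Disturbances and Approximating Models

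Now let $\Gamma_d$ have an arbitrary transition law $p+d$, and put $\|d\|:=\max|d(s'|s,a)|$. Write $J_d$ for average rewards in $\Gamma_d$ and $J$ for those in $\Gamma$. Section III applies to $\Gamma$ through the constant family $p_\epsilon\equiv p$.

Recall that $\Gamma$ is *unichain* if each stationary strategy has a single ergodic class. It is *communicating* if each state can be reached from each other state, with positive probability, under some deterministic strategy.

*Lemma 5.1:* If $\Gamma$ is unichain or communicating, then $J(s)$ does not depend on $s$.

*Proof:* The vector $g=J$ satisfies (3.2). So the set where $g$ is smallest is closed under all actions, and the set where $g$ is largest is closed under $f^0$. In the communicating case the first set is all of $S$. In the unichain case both sets contain the ergodic class of $f^0$, so they meet. □

*Theorem 5.1:* Suppose $J(s)=\gamma$ for all $s$, and let $\pi^0\in C(S)$ be optimal in $\Gamma$. Then $J_d(s,\pi^0)$ and $J_d(s)$ both tend to $\gamma$ as $\|d\|\to0$, for every $s$.

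*Proof:* Let $\beta>0$. Apply the proof of Theorem 3.1 to $\Gamma$, and to the one-action process with data $P(\pi^0)$ and $r(\pi^0)$. For one sufficiently large $T$ we obtain vectors $v$ and $w$, of norm at most $M$ and with all entries within $\beta$ of $\gamma$, such that $v$ satisfies (3.1) for the law $p$ and

$$r(\pi^0)+T\,(P(\pi^0)-I)w=w.$$

Replacing $p$ by $p+d$ changes the left sides of these relations by at most $\eta:=TNM\|d\|$. Take expectations in $\Gamma_d$, under an arbitrary strategy for $v$ and under $\pi^0$ for $w$, and average over $n$ steps with $T$ fixed. The telescoping terms contribute at most $2TM/n$ in absolute value. Letting $n\to\infty$ gives

$$\gamma-\beta-\eta\le J_d(s,\pi^0)\le J_d(s)\le\gamma+\beta+\eta.$$

Now let $\|d\|\to0$, and then $\beta\to0$. □

*Remark 5.1:* Lemma 5.1 and Theorem 5.1 give the unichain and communicating limit control principles [1, Theorems 5.1 and 5.2] together. If transition laws $q_n$ converge to $p$, the choice $d=q_n-p$ gives the convergence of optimal rewards for approximating models of a unichain or communicating $\Gamma$ [1, Theorem 6.1 and Remark 6.1]. Continuity of the optimal reward when $J$ is constant is already known; see [6, Lemma B.19] for a Lipschitz bound in terms of the bias.
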